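# A Short Proof That Tight Frames Are Optimal for Detecting Sparse Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the lexicographic design of compressive measurements for detecting a sparse signal in white noise. Zahedi, Pezeshki and Chong showed that the worst-case signal-to-noise ratio (SNR) selects uniform tight frames at sparsity one, and those of least coherence at sparsity two. They also bounded the optimum at higher sparsity and obtained parallel results for an average SNR. We derive these statements from one trigonometric identity and the inequality $2|xy|\le x^2+y^2$. The proof uses no eigenvalues and quotes no result from frame theory. It includes the existence of real uniform tight frames of every size, which it obtains from a single formula with no case distinction.

## 1. Introduction

A detector that takes few linear measurements captures only part of the energy of a signal. When the signal is sparse, the measurements can be chosen so that this part is as large as possible. Zahedi, Pezeshki and Chong [1] carried out this optimization one sparsity level at a time and identified the optimal designs with classes of tight frames. Their formulation was later applied to detection under secrecy constraints [2].

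The closest earlier work concerns erasures. Casazza and Kovačević [3], Holmes and Paulsen [4], and Bodmann and Paulsen [5] arrive at the same classes of frames by minimizing a reconstruction error. In particular, [5, Section 3] has nested optimization problems, both worst-case and average, and the trace argument that we use at sparsity one. The most concise version that we know of the worst-case erasure argument is [6, Section IV]. It uses the trace at level one, the eigenvalues of a $2\times2$ matrix at level two, and Gershgorin's theorem at higher levels.

All these characterizations require that real uniform tight frames exist, since otherwise the trace bound would not be attained. In [1] this step is left to the literature. The usual proofs invoke the Schur–Horn theorem [7], equalize norms by successive plane rotations [4], or verify real harmonic frames, which have different formulas in even and odd dimensions [8]. See also [9]. The construction given in [6, Proposition 11] is the odd one.

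Is any spectral theory needed for the design theorem? Can the existence step be made short enough to fit inside its proof? We give a proof that dispenses with the first and includes the second.

## 2. Problem Statement and Main Contributions

The hypotheses to be distinguished are

$$
\mathcal H_0:\ y=\Phi n,\qquad \mathcal H_1:\ y=\Phi(\Psi\theta+n).
$$

Here $n\sim\mathcal N(0,(\sigma^2/N)I)$, the matrix $\Psi\in\mathbb R^{N\times N}$ is known and orthogonal, and $\theta$ is an unknown unit vector with at most $k$ nonzero entries. The design variable $\Phi\in\mathbb R^{m\times N}$ satisfies $\Phi\Phi^\top=I$. Throughout, $N\ge2$ and $1\le m,k\le N$.

Put $C=\Phi\Psi$, with columns $c_1,\dots,c_N$. The SNR is $(N/\sigma^2)\|C\theta\|^2$, and $C$ ranges over

$$
\mathcal B_0=\{C\in\mathbb R^{m\times N}: CC^\top=I\}.
$$

The columns of a matrix $C$ form a *tight frame* if $CC^\top=aI$ for some $a>0$. The frame is *uniform* if they have equal norms. When that norm is $\sqrt{m/N}$, taking traces gives $a=1$.

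Let $\Omega_k$ be the family of $k$-element subsets of $\{1,\dots,N\}$. For $T\in\Omega_k$, the least energy captured from a signal supported in $T$ is

$$
L_C(T)=\min\{\|C\theta\|^2:\ \|\theta\|=1,\ \theta_i=0\text{ for }i\notin T\}.
$$

*Worst-case SNR design.* The first criterion is the minimum of $L_C(T)$ over $T$. The main result of [1] solves this problem for $k=1,2$ and bounds its value for $k>2$. We prove it as Theorems 1–3, keeping the numbering of [1].

*Average SNR design.* The second criterion is the mean of $L_C(T)$ over $T$. The companion results, Theorems 4 and 5, follow from the same formulas.

The proofs in [1] are already elementary once existence is granted. We simplify the complete argument in two places.

1. One explicit matrix replaces the existence theorem. Summing a single identity, (2) below, in two ways verifies both its rows and its columns.
2. One scalar estimate, (4) below, replaces all the spectral steps of [1]. These are the reduction to a least eigenvalue, two $2\times2$ eigenvalue computations, and an eigenvalue inequality for a sum of $\binom k2$ matrices.

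The theorems are due to [1], and the ingredients are classical. Remarks 1 and 2 say where they come from.

## 3. The Worst-case Problem Statement

Set $W_k(C)=\min_{T\in\Omega_k}L_C(T)$. For $k=1,\dots,N$, let $\mathcal B_k$ be the set of maximizers in

$$
(\mathrm P_k)\qquad v_k=\max_{C\in\mathcal B_{k-1}}W_k(C).
$$

Each $L_C(T)$ is continuous in $C$, being the minimum of a jointly continuous function over a fixed compact set. Since $\mathcal B_0$ is nonempty and compact, so are all the sets $\mathcal B_0\supseteq\mathcal B_1\supseteq\cdots$.

## 4. Solution to the Worst-case Problem

### 4.1. Sparsity Level $k=1$

A matrix $C\in\mathcal B_0$ has $m$ rows of norm one. Therefore

$$
L_C(\{j\})=\|c_j\|^2,\qquad \sum_{j=1}^N\|c_j\|^2=m. \tag{1}
$$

**Theorem 1.** *We have $v_1=m/N$. A matrix belongs to $\mathcal B_1$ exactly when its columns form a uniform tight frame with norms $\sqrt{m/N}$.*

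*Proof.* By (1), $W_1(C)\le m/N$, with equality exactly when every $\|c_j\|^2$ is $m/N$. It remains to exhibit one such $C\in\mathcal B_0$.

Index the $m$ rows by $f\in F=\{-\frac{m-1}2,\,-\frac{m-1}2+1,\,\dots,\,\frac{m-1}2\}$. Put $t_j=2\pi j/N$ and

$$
C_{fj}=\frac{\cos(ft_j)+\sin(ft_j)}{\sqrt N},\qquad j=1,\dots,N.
$$

The addition formulas give

$$
N\,C_{fj}C_{gj}=\cos\big((f-g)t_j\big)+\sin\big((f+g)t_j\big). \tag{2}
$$

First sum (2) over $j$. Both $f-g$ and $f+g$ are integers of absolute value less than $N$. For such an integer $d$, the geometric sum $\sum_j e^{\mathrm i dt_j}$ is $N$ if $d=0$ and is $0$ otherwise. So the cosines sum to $N\delta_{fg}$ and the sines sum to $0$. Hence $CC^\top=I$.

Next put $g=f$ and sum (2) over $f$. The cosines equal $1$, and the sines cancel because $F=-F$. Hence $N\|c_j\|^2=m$. ∎

*Remark 1:* The function $\cos+\sin$ is the kernel of the Hartley transform [10]. Up to an orthogonal change of coordinates and the order and signs of its vectors, the frame above is the real harmonic frame of [8]. Writing it with Hartley's kernel removes the distinctions between sine rows, cosine rows and a constant row, and between even and odd $m$.

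### 4.2. Sparsity Level $k=2$

For $C\in\mathcal B_1$, let $\rho_{ij}=(N/m)\langle c_i,c_j\rangle$ be the cosine of the angle between two columns. The *coherence* and its least value are

$$
\mu_C=\max_{i<j}|\rho_{ij}|,\qquad \mu^*=\min_{C\in\mathcal B_1}\mu_C .
$$

For a unit vector $\theta$ supported in $T$, expanding the square gives

$$
\|C\theta\|^2=\frac mN\Big(1+\sum_{i<j\text{ in }T}2\theta_i\theta_j\,\rho_{ij}\Big). \tag{3}
$$

Now $2|\theta_i\theta_j|\le\theta_i^2+\theta_j^2\le1$. If $T=\{i,j\}$, both values $2\theta_i\theta_j=\pm1$ occur, at $\theta=(e_i\pm e_j)/\sqrt2$, where the $e_i$ are the standard basis vectors. Thus, for every $C\in\mathcal B_1$,

$$
L_C(T)\ \ge\ \frac mN\Big(1-\sum_{i<j\text{ in }T}|\rho_{ij}|\Big),
\qquad\text{with equality if }|T|=2. \tag{4}
$$

**Theorem 2.** *We have $v_2=(m/N)(1-\mu^*)$. A matrix belongs to $\mathcal B_2$ exactly when its columns form a uniform tight frame with norms $\sqrt{m/N}$ and coherence $\mu^*$.*

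*Proof.* Taking the minimum of (4) over pairs gives $W_2(C)=(m/N)(1-\mu_C)$ on $\mathcal B_1$. This is largest exactly when $\mu_C=\mu^*$. ∎

### 4.3. Sparsity Level $k>2$

For $C\in\mathcal B_{k-1}$, define

$$
\Delta_C=\min_{T\in\Omega_k}\ \sum_{i<j\text{ in }T}\big(\mu^*-|\rho_{ij}|\big).
$$

At an optimal $C$, this is the quantity called $\Delta^*$ in [1].

**Theorem 3.** *For $k>2$ and every $C\in\mathcal B_{k-1}$,*

$$
\frac mN\Big(1-\binom k2\mu^*+\Delta_C\Big)\ \le\ v_k\ \le\ \frac mN(1-\mu^*).
$$

*Proof.* The left side is the minimum over $T\in\Omega_k$ of the right side of (4). It is therefore at most $W_k(C)\le v_k$. Every 2-sparse vector is $k$-sparse and $\mathcal B_{k-1}\subseteq\mathcal B_1$, so $v_k\le v_2$. ∎

This completes the proof of the worst-case result.

*Remark 2:* Expanding a quadratic form as in (3) is the standard way to obtain coherence estimates. If one stops at $2|\theta_i\theta_j|\le\theta_i^2+\theta_j^2$ and sums over pairs, (3) gives the familiar Gershgorin bound $W_k(C)\ge(m/N)(1-(k-1)\mu_C)$.

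### 4.4. Grassmannian Packings and Equiangular Frames

The proofs do not depend on this subsection. It qualifies two statements that accompany the theorems in [1].

First, [1] calls the members of $\mathcal B_2$ Grassmannian line packings. This must be read as "packings that are optimal among uniform tight frames", which is what Theorem 2 of [1] asserts. If the unit vectors along some unrestricted optimal packing form a tight frame, then Theorem 2 shows that every member of $\mathcal B_2$ is an unrestricted optimal packing. That condition can fail. For $(m,N)=(3,5)$ one has $\mu^*=\frac23\cos\frac\pi5$ [11, Theorem 3.5 and Corollary 3.6], whereas five diameters through vertices of a regular icosahedron have the smaller coherence $1/\sqrt5$.

Second, consider *equiangular* frames, in which all $|\rho_{ij}|$ with $i\ne j$ are equal. For $C\in\mathcal B_1$, the identity $\|C^\top c_i\|^2=\|c_i\|^2$ reads $\sum_{j\ne i}\rho_{ij}^2=N/m-1$. This gives Welch's bound [12],

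$$
\mu_C^2\ge\frac{N-m}{m(N-1)},
$$

with equality exactly for equiangular frames. So if $\mathcal B_1$ has equiangular members, they make up $\mathcal B_2$. Section 4.4 of [1] states that the upper bound in Theorem 3 is then attained. In fact, for $2\le m<N$ we then have $0<\mu^*<1$ and

$$
v_3=\frac mN(1-2\mu^*).
$$

To see this, take $C\in\mathcal B_2$ and change column signs so that $\rho_{1j}=\mu^*$ for all $j>1$. This does not affect $W_3(C)$. If $\rho_{ij}=\mu^*$ for all $i<j$, then (3) gives

$$
\|C\theta\|^2=\frac mN\Big(1-\mu^*+\mu^*\big(\textstyle\sum_i\theta_i\big)^2\Big)>0
$$

for every unit vector $\theta$, which is impossible when $m<N$. Hence $\rho_{ij}=-\mu^*$ for some $1<i<j$. At $\theta=(e_i+e_j-e_1)/\sqrt3$, (3) equals $(m/N)(1-2\mu^*)$. Remark 2 supplies the matching lower bound.

## 5. The Average-case Problem Statement

Let $A_k(C)=\mathbb E\,L_C(T)$, where $T$ is uniformly distributed on $\Omega_k$. The first problem, $(\mathrm F_1)$, is to maximize $A_1$ over $\mathcal B_0$.

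For higher sparsity, [1] restricts the search to uniform tight frames, and we do the same. Put $\mathcal M_1=\mathcal B_1$. For $k\ge2$, let $\mathcal M_k$ be the set of maximizers in

$$
(\mathrm F'_k)\qquad \max_{C\in\mathcal M_{k-1}}A_k(C).
$$

These sets are nonempty and compact, as in Section 3.

## 6. Solution to the Average-case Problem

### 6.1. Sparsity Level $k=1$

**Theorem 4.** *Every $C\in\mathcal B_0$ solves $(\mathrm F_1)$, with value $m/N$.*

*Proof.* By (1), $A_1(C)=m/N$. ∎

### 6.2. Sparsity Level $k=2$

The *sum-coherence* of $C$ is $S(C)=\sum_{i<j}|\langle c_i,c_j\rangle|$. Let $S^*$ be its minimum on $\mathcal M_1$. A given pair of indices lies in $T$ with probability $\binom k2/\binom N2$. Taking the mean of (4) therefore gives, for $C\in\mathcal M_1$,

$$
A_k(C)\ \ge\ \frac mN-\frac{\binom k2}{\binom N2}\,S(C),
\qquad\text{with equality if }k=2. \tag{5}
$$

**Theorem 5.** *The set $\mathcal M_2$ consists exactly of the matrices $C\in\mathcal M_1$ with $S(C)=S^*$.*

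*Proof.* By (5), $A_2(C)$ is a strictly decreasing function of $S(C)$. ∎

*Remark 3:* The auxiliary bounds on $S(C)$ in [1, Lemma 1] are not used in any of the five theorems. We omit them because they fail as stated: for $(m,N)=(2,3)$, the upper bound is negative.

### 6.3. Sparsity Level $k>2$

Here $S(C)=S^*$ throughout $\mathcal M_{k-1}$. Evaluating $S$ at a frame of coherence $\mu^*$ shows that $S^*\le\binom N2(m/N)\mu^*$. By (5), the optimal value of $(\mathrm F'_k)$ is at least

$$
\frac mN-\frac{\binom k2}{\binom N2}\,S^*\ \ge\ \frac mN\Big(1-\binom k2\mu^*\Big).
$$

This implies [1, Lemma 2], which has $\mu_C\ge\mu^*$ in place of $\mu^*$.

## 7. Conclusions

All five theorems of [1] follow from two short computations. Identity (2) shows that the measured energy can be shared equally among the coordinates. Inequality (4) then bounds the energy lost on any support, and it is exact on pairs. Its minimum over supports gives the worst-case results, and its mean gives the average-case results. As in [1], the optimal frames for $k=2$ are characterized rather than constructed.
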